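# A Kraft Inequality for Universal Mappings in Kolmogorov's Superposition Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Sprecher showed that Kolmogorov's superpositions can be built, in every dimension $n$, from $2n+1$ translates of one continuous function $\psi$ on a bounded interval and one sequence of weights. We determine what this universality costs in numerical precision. The cost is the number of digits that the hidden units must carry, per digit of input, to separate closed sets by bounded outer functions; when it is finite, every continuous function is represented exactly. Nondecreasing bounds $\kappa_n$ on this cost can be met by a single $\psi$ and a single weight sequence, for almost every translation step, if and only if $\sum 1/\kappa_n\le 1$. The series must converge however the translations are chosen. Thus $n+\varepsilon$ digits suffice in any one dimension, and $O(n\log^{1+\varepsilon}n)$ digits suffice in all dimensions at once, but $O(n\log n)$ digits do not. We also prove that $2n+1$ translates of an absolutely continuous function on a bounded interval can serve only finitely many dimensions.*

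**Keywords**—Superpositions, Kolmogorov, Universal inner function, Feedforward neural networks, Finite precision, Entropy, Kraft inequality.

Throughout, $\mathcal R$ is the real line, $\mathcal E=[0,1]$, and $\mathcal D=[0,L]$ for a fixed $L>1$. Distances in $\mathcal E^n$ are taken in the maximum norm, logarithms are to base 2, and $|B|$ is the Lebesgue measure of a set $B\subset\mathcal R$.

Kolmogorov (1957) represented every continuous function on $\mathcal E^n$ by addition and continuous functions of one variable, with inner functions that depend on $n$. Sprecher (1993) removed this dependence. Given a sequence $\{\lambda_p\}$ of positive integrally independent numbers, he found one increasing continuous function $\psi$ on $[0,1+1/5!]$ such that, for every $n\ge2$, each continuous $f:\mathcal E^n\to\mathcal R$ has the form

$$f(x)=\sum_{q=0}^{2n}\Phi_q[\xi_q(x)] \tag{1}$$

with continuous $\Phi_q$, where

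$$\xi_q(x)=\sum_{p=1}^n\lambda_p\psi(x_p+b_q) \tag{2}$$

and $b_q=qa$ for a step $a$ depending on $n$. In the network reading of Hecht-Nielsen (1987), the $\xi_q$ are hidden units, and one processing element now serves for any number of inputs.

The relevance of such networks to computation has long been disputed (Girosi & Poggio, 1989). A first question is how accurately the hidden units must be known. We measure this as follows, allowing in (2) any $n\ge1$, any real weights, and any shifts $b_q\in[0,L-1]$.

The functions $\xi_q$ **separate** two closed sets $A_+,A_-\subset\mathcal E^n$ **with bound $K$** if there are continuous $\Phi_q:\mathcal R\to[-K,K]$ such that

$$\sum_q\Phi_q(\xi_q)\ge1\ \text{ on }A_+,\qquad \sum_q\Phi_q(\xi_q)\le-1\ \text{ on }A_-. \tag{3}$$

The **precision exponent** of the system (2) is the infimum of the numbers $\kappa>0$ with the following property: for some $K$ and all sufficiently small $h$, any two closed sets at distance at least $h$ are separated with bound $K$ by functions $\Phi_q$ of Lipschitz constant at most $h^{-\kappa}$. It is infinite if there is no such $\kappa$.

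Errors of size $h^\kappa/(4n+2)$ in the hidden units then leave the signs in (3) unchanged. The exponent therefore counts digits in each hidden unit per digit of input. Separation with a fixed bound is equivalent to formula (1), so a finite exponent is a quantitative form of Kolmogorov's theorem. The exponent is never less than $n$. Both facts are proved in Lemma 1.

THEOREM 1. *Let $0<\kappa_1\le\kappa_2\le\cdots$ be real numbers. The following statements are equivalent.*

(a) *There are a continuous function $\psi:\mathcal D\to\mathcal R$ and a real sequence $\{\lambda_p\}$ such that, for every $n\ge1$ and almost every $a\in(0,(L-1)/(2n))$, the system (2) with $b_q=qa$ has precision exponent at most $\kappa_n$.*

(b) *The numbers $\kappa_n$ satisfy*

$$\sum_{n=1}^\infty\frac1{\kappa_n}\le1. \tag{4}$$

*When (4) holds, $\psi$ can be taken strictly increasing, with weights $1,\sqrt2,\sqrt3,\sqrt5,\sqrt7,\ldots$ Formula (1) then holds for every $n$, almost every such $a$, and every continuous $f$.*

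Condition (4) has the form of Kraft's inequality for codes: the digits of $\psi$ are a resource that all dimensions must share. A careful choice of the shifts can gain at most a constant factor.

THEOREM 2. *Let $\psi:\mathcal D\to\mathcal R$ be continuous and let $\{\lambda_p\}$ be a real sequence. For each $n\ge3$ choose any $2n+1$ shifts in $[0,L-1]$, and let $\kappa_n$ be the precision exponent of (2). Then*

$$\sum_{n=3}^\infty\frac1{\kappa_n}\le4L.$$

Taking $\kappa_1=\cdots=\kappa_n=n+\varepsilon$ in Theorem 1 shows that the lower bound $n$ is sharp in each single dimension. Exponents $O(n\log^{1+\varepsilon}n)$ are available in all dimensions together. By Theorem 2, exponents $O(n\log n)$ are not.

Universality also restricts smoothness. For fixed $n$, Fridman (1967) obtained Lipschitz inner functions; see Sprecher (1972) and Actor and Knepley (2017) for translates of a single function. This improvement is incompatible with independence of $n$.

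THEOREM 3. *Let $\psi$ be absolutely continuous on $\mathcal D$. There are only finitely many $n$ for which some choice of weights and shifts in (2) makes (1) valid for all continuous $f$. Here both the weights and the shifts may depend on $n$.*

In the construction of Sprecher (1993), neighboring cubes of side about $1/(k+1)!$ have images within $O((k!)^{3-k})$ of each other. The number of digits needed to tell them apart is thus superlinear in the number of input digits, even for $n=2$. The constructions for fixed $n$ of Sprecher (1996), Köppen (2002), and Braun and Griebel (2009) use exponentially many digits. Schmidt-Hieber (2021) attains a linear number by interleaving digits, with an inner function that is discontinuous and depends on $n$. Dzhenzher (2026) obtains approximations that tolerate errors in the hidden layer, with continuous inner functions built for one dimension and one resolution. Theorem 1 covers all dimensions and all sufficiently fine resolutions with one continuous function. Its quantitative content concerns the separation (3); we assert no modulus of continuity for $\psi$ or for the outer functions in (1).

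We obtain $\psi$ by inverting the distribution function of a measure carried by countably many translates of a Cantor set. The Cantor set is a code that repeats each block of data at successively finer scales, and each repetition allows one more variable to be recovered. Repetition of this kind, and rate inequalities akin to (4), are familiar in communication over a channel of unknown quality or with an unknown number of senders (Albanese et al., 1996; Minero et al., 2012; Yavas et al., 2021). Our use of algebraic integers to keep sumsets small follows the idea of real interference alignment (Etkin & Ordentlich, 2009; Motahari et al., 2014). The final majority argument is Kolmogorov's. The lower bounds combine an entropy estimate with theorems of Sternfeld and Szemerédi.

## SEPARATION AND REPRESENTATION

A finite family of continuous real functions $\xi_q$ on a cube is **basic** if every continuous function on the cube equals $\sum\Phi_q(\xi_q)$ for some continuous $\Phi_q$. We use the following case of a theorem of Sternfeld (1985).

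**Sternfeld's theorem.** *A basic family on a cube of dimension $d\ge2$ has at least $2d+1$ members.*

Separation is defined for any finite family by (3), and either set may be empty. The arguments in the next lemma are standard.

LEMMA 1. *A finite family is basic if and only if, for some $K$, it separates every pair of disjoint closed sets with bound $K$. In particular, a system (2) with finite precision exponent is basic. The precision exponent of (2) is at least $n$.*

*Proof.* If the family is basic, the open mapping theorem gives a constant $K$ such that every $f$ has a representation with $\|\Phi_q\|_\infty\le K\|f\|_\infty$. Apply this to a function with values in $[-1,1]$ that equals $\pm1$ on $A_\pm$.

Conversely, let $m$ functions separate all pairs with bound $K\ge1$, and let $\|f\|_\infty=1$. Let $F$ be a sum (3) for the sets $\{f\ge1/2\}$ and $\{f\le-1/2\}$. Since $|F|\le mK$, inspection of these two sets and of their complement gives

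$$\Big\|f-\frac{F}{4mK}\Big\|_\infty\le1-\frac1{4mK}.$$

Repeating this step on the normalized remainders produces the $\Phi_q$ as uniformly convergent series.

For the last assertion, a grid of spacing $h$ in $\mathcal E^n$ has at least $2^{h^{-n}}$ partitions $(A_+,A_-)$. The sums (3) for different partitions are at least 2 apart in the uniform norm. On the bounded range of $\xi_q$, a function with bound $K$ and Lipschitz constant $h^{-\kappa}$ is specified to within $1/(4n+2)$ by $O(h^{-\kappa})$ bits. Hence $h^{-n}=O(h^{-\kappa})$. ∎

## CONSTRUCTION OF THE FUNCTION $\psi$

Assume (4). Put $\lambda_1=1$, and let $\lambda_2,\lambda_3,\ldots$ be the square roots of the successive primes. The ring $O_N=\mathbb Z[\lambda_1,\ldots,\lambda_N]$ has a basis consisting of the $2^{N-1}$ products of subsets of $\{\lambda_2,\ldots,\lambda_N\}$ (Besicovitch, 1940). In particular, the weights are integrally independent.

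Let $\sigma_1$ be the identity. For $i\ge2$, let $\sigma_i$ be the automorphism of $\bigcup_NO_N$ that changes the sign of $\lambda_i$ and fixes the other weights. Write $\|u\|$ for the largest absolute value of a conjugate of $u$. The product of the images of a nonzero $u\in O_N$ under the $2^{N-1}$ sign changes is a nonzero integer. Therefore

$$u\in O_N,\quad u\ne0,\quad\|u\|\le\Lambda\qquad\Longrightarrow\qquad|u|\ge\Lambda^{1-2^{N-1}}. \tag{5}$$

LEMMA 2. *Let $u_1,\ldots,u_n\in O_N$ satisfy*

$$\sum_{p=1}^n\lambda_p\sigma_i(u_p)=0\qquad\text{for }1\le i\le\min(n,N).$$

*Then $u_1=\cdots=u_n=0$.*

*Proof.* For $i>N$ the map $\sigma_i$ fixes $O_N$, so the equation holds for all $i\le n$. For $2\le i\le n$, apply $\sigma_i$ to the $i$th equation and subtract the result from the first. This gives $2\lambda_iu_i=0$. The first equation then gives $u_1=0$. ∎

Set

$$\Gamma_N=(\lambda_1+\cdots+\lambda_N)\prod_{p=2}^N(1+\lambda_p).$$

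Choose positive integers $N_1\le N_2\le\cdots$ tending to infinity so slowly that $\Gamma_{N_k}=o(k)$, and put

$$D_k=2^{N_k-1},\qquad\Lambda_k=2^k\Gamma_{N_k},\qquad S_\ell=\sum_{k=1}^{\ell}kD_k.$$

Since $D_k\le\Gamma_{N_k}=o(k)$ and $S_\ell\ge\ell^2/2$, we have $S_{\ell+1}/S_\ell\to1$.

Let $V_k$ consist of the $2^{kD_k}$ elements of $O_{N_k}$ whose coordinates in the above basis lie in $\{0,\ldots,2^k-1\}$. A **message** is a sequence $d=(d_1,d_2,\ldots)$ of blocks $d_k\in V_k$. Its first $\ell$ blocks can be chosen in $2^{S_\ell}$ ways.

A **slot** is a pair $(k,i)$ with $1\le i\le N_k$, and its **time** is $\kappa_iS_k$. Only finitely many slots have time below a given bound. List the slots as $(k_j,i_j)$, $j=1,2,\ldots$, in order of nondecreasing time, and define their scales by

$$\rho_0=\frac16,\qquad\rho_j=\rho_{j-1}\,(8\Lambda_{k_j})^{-D_{k_j}}. \tag{6}$$

Hypothesis (4) is used only in the following estimate. For fixed $i$, the sum of $kD_k$ over the slots $(k,i)$ of time at most $T$ is at most $T/\kappa_i$. The sum over all slots of time at most $T$ is therefore at most $T$. Also $D_k\log(8\Lambda_k)=(1+o(1))kD_k$. Hence for every $\varepsilon>0$ there is $c_\varepsilon>0$ such that

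$$\rho_j\ge c_\varepsilon2^{-(1+\varepsilon)T}\qquad\text{whenever slot $j$ has time at most }T. \tag{7}$$

Given numbers $\theta_j\in[1,2]$, to be selected in Lemma 4, we encode a message as

$$c(d)=\sum_{j=1}^\infty\theta_j\rho_{j-1}\frac{\sigma_{i_j}(d_{k_j})}{\Lambda_{k_j}}. \tag{8}$$

Because $\|d_k\|\le\Lambda_k$ and $\rho_j\le\rho_{j-1}/16$, these numbers form a compact set $C\subset[-1/2,1/2]$.

Fix $n$, and consider two $n$-tuples of messages $(d^p)$ and $(\tilde d^p)$. We have

$$\sum_{p=1}^n\lambda_p[c(d^p)-c(\tilde d^p)]=\sum_{j=1}^\infty\theta_j\rho_{j-1}\frac{e_j}{\Lambda_{k_j}},\qquad e_j=\sum_{p=1}^n\lambda_p\sigma_{i_j}\big(d^p_{k_j}-\tilde d^p_{k_j}\big). \tag{9}$$

Call block $k$ and its slots **early** if $N_k<n$, and **late** otherwise. There are finitely many early slots. Let $X_n$ be the set of all possible values of the sum of the late terms in (9).

LEMMA 3. *For every choice of the $\theta_j$, the following statements hold.*

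(i) *A nonzero late term of index $j$ in (9) has absolute value at least $8\rho_j$. For every $j$, the absolute values of the late terms of index greater than $j$ have sum less than $3\rho_j$.*

(ii) *The set $X_n$ is compact and has measure zero.*

(iii) *Let $\tau_\ell$ be the scale of the slot $(\ell,1)$. If $d$ and $\tilde d$ have the same first $\ell$ blocks, then $|c(d)-c(\tilde d)|\le3\tau_\ell$. Otherwise $|c(d)-c(\tilde d)|\ge5\tau_\ell$.*

*Proof.* Let slot $j$ be late, and write $k=k_j$. Then $e_j\in O_{N_k}$ and $\|e_j\|\le\Lambda_k$. The $j$th term thus has absolute value at most $2\rho_{j-1}$. If it is nonzero, its absolute value is at least $\rho_{j-1}\Lambda_k^{-D_k}\ge8\rho_j$ by (5). Summing a geometric series of ratio $1/16$ completes (i).

The set $X_n$ is a continuous image of a product of finite sets, so it is compact. By (5), distinct possible values of a late $e_j$ are at least $(2\Lambda_k)^{1-D_k}$ apart. Their number is therefore at most

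$$(2\Lambda_k)^{D_k}+1\le\frac{\rho_{j-1}}{2\rho_j}.$$

If $m$ of the first $j$ slots are late, it follows from (i) that $X_n$ is covered by at most $2^{-m}\rho_0/\rho_j$ intervals of length $6\rho_j$. Letting $j\to\infty$ proves (ii).

For (iii) take $n=1$, so that every slot is late. The slots up to and including $(\ell,1)$ involve only blocks $k\le\ell$, and they include $(k,1)$ for every $k\le\ell$. Their terms thus all vanish exactly when the first $\ell$ blocks agree. Both bounds now follow from (i), the second by considering the first nonzero term. ∎

The range of a continuous function has no gaps, so we need a dense family of translates $w_r+C$, $r=1,2,\ldots$ For a given $n$, the **head** of a pair $(r,d)$ consists of $r$ and the early blocks of $d$. Given two $n$-tuples of pairs, write

$$v_p=w_{r_p}+c(d^p),\qquad\tilde v_p=w_{\tilde r_p}+c(\tilde d^p),\qquad\Delta=\sum_{p=1}^n\lambda_p(v_p-\tilde v_p). \tag{10}$$

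LEMMA 4. *There are numbers $\theta_j\in[1,2]$, a sequence $\{w_r\}$ dense in $[0,1]$, and numbers $\gamma(R)>0$ with the following property. If $n$ and all $r_p,\tilde r_p$ are at most $R$, and the heads of $(r_p,d^p)$ and $(\tilde r_p,\tilde d^p)$ differ for some $p$, then $|\Delta|\ge\gamma(R)$.*

*Proof.* Choose all $\theta_j\in[1,2]$ and $w_r\in[0,1]$ independently and uniformly. Almost surely $\{w_r\}$ is dense.

Fix $n$ and two different $n$-tuples of heads. Then $\Delta\in\Delta_0+X_n$, where $\Delta_0$ is the sum of $\sum\lambda_p(w_{r_p}-w_{\tilde r_p})$ and the early terms of (9). Thus $\Delta_0$ is a linear form, determined by the heads, in the $w_r$ and the early $\theta_j$.

This form is not identically zero. If $r_p\ne\tilde r_p$, the coefficient of $w_{r_p}$ is nonzero by integral independence. If two corresponding early blocks differ, some early $e_j$ is nonzero by Lemma 2. Hence $\Delta_0$ has a density.

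The null set $X_n$ depends only on the late $\theta_j$, which are independent of $\Delta_0$. Almost surely, then, $-\Delta_0$ lies outside $X_n$, and by compactness it lies at a positive distance from $X_n$. There are countably many choices of $n$ and of the heads, so we may fix an outcome for which this holds in all cases. For each $R$, only finitely many cases are involved. ∎

Choose positive integers $R_1\le R_2\le\cdots$ tending to infinity so slowly that $\gamma(R_t)\ge2^{-t/2}$ for all large $t$. Next choose masses $m_r>0$ such that

$$\sum_rm_r=1,\qquad\sum_{r>R_t}m_r\le4^{-t}\quad\text{for all }t\ge1. \tag{11}$$

This is possible because each $r$ exceeds $R_t$ for only finitely many $t$.

Let $\nu$ be the distribution of $w_r+c(d)$, where $r$ has probabilities $m_r$, each $d_k$ is uniform on $V_k$, and all these choices are independent. By Lemma 3(iii),

$$\nu(I)\le2^{-S_\ell}\qquad\text{for every interval $I$ of length less than }5\tau_\ell. \tag{12}$$

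In particular, $\nu$ has no atoms. Its support is $J=[0,1]+C$, which is an interval because $C$ has diameter at most 1. The map $y\mapsto L\nu((-\infty,y])$ is therefore an increasing homeomorphism of $J$ onto $\mathcal D$. **We define $\psi$ to be its inverse.** For every Borel set $B$ we then have $|\psi^{-1}(B)|=L\nu(B)$.

The next lemma supplies the sets that play the role of Kolmogorov's gaps. We write $G-G$ for the set of differences of points of $G$.

LEMMA 5. *There are sets $G_t\subset\mathcal D$ with*

$$|G_t|\le L4^{-t},\qquad|G_t-G_t|=O(2^{-t}), \tag{13}$$

*and with the following property. Given $n$ and $\kappa>\kappa_n$, for all sufficiently large $t$ and all $y_p,\tilde y_p\in\mathcal D\setminus G_t$,*

$$\Big|\sum_{p=1}^n\lambda_p[\psi(y_p)-\psi(\tilde y_p)]\Big|\le2^{-t}\quad\Longrightarrow\quad\max_p|y_p-\tilde y_p|\le L2^{-t/\kappa}. \tag{14}$$

*Proof.* Let $G_t$ be the set of $y$ for which $\psi(y)$ lies outside the closed $2^{-t}$-neighborhood of $\bigcup_{r\le R_t}(w_r+C)$. By (11), $|G_t|\le L4^{-t}$. The neighborhood lies in $[-1,2]$, and each of its components has length at least $2^{1-t}$. Since $\psi$ is monotone, $G_t$ is a disjoint union of $O(2^t)$ intervals. Summing $|I-I'|=|I|+|I'|$ over pairs of these intervals completes (13).

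Assume the left side of (14). Choose points $v_p,\tilde v_p$ as in (10), with $r_p,\tilde r_p\le R_t$, within $2^{-t}$ of $\psi(y_p),\psi(\tilde y_p)$. Then

$$|\Delta|\le\Big(1+2\sum_{p=1}^n\lambda_p\Big)2^{-t}. \tag{15}$$

For large $t$ we have $n\le R_t$ and $|\Delta|<\gamma(R_t)$. By Lemma 4, corresponding heads agree. Thus $\Delta$ equals the sum (9), and its early terms vanish.

Let $\ell$ be the least integer with $S_\ell\ge t/\kappa$, so that $S_\ell=(1+o(1))t/\kappa$. Since $\kappa>\kappa_n$, estimate (7) gives a number $\delta>0$ such that, for large $t$,

$$\rho_j\ge2^{-(1-\delta)t}\qquad\text{for every slot $j$ of time at most }\kappa_nS_\ell. \tag{16}$$

Suppose that $d^p_k\ne\tilde d^p_k$ for some $p$ and some $k\le\ell$. By Lemma 2, a slot $(k,i)$ with $i\le n$ contributes a nonzero term to (9), and its time is at most $\kappa_nS_\ell$. The index $j$ of the first nonzero term therefore satisfies (16). Lemma 3(i) gives $|\Delta|\ge5\rho_j$, which contradicts (15) for large $t$.

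Hence $d^p$ and $\tilde d^p$ have the same first $\ell$ blocks. By Lemma 3(iii), and by (16) for the slot $(\ell,1)$,

$$|\psi(y_p)-\psi(\tilde y_p)|\le3\tau_\ell+2^{1-t}<5\tau_\ell.$$

Now (12) yields $|y_p-\tilde y_p|\le L2^{-S_\ell}\le L2^{-t/\kappa}$. ∎

## PROOF OF THEOREM 1: SUFFICIENCY

By (13) and the Borel–Cantelli lemma, almost every $a>0$ has the following property: for each integer $m\ge1$, the number $ma$ belongs to $G_t-G_t$ for only finitely many $t$. Fix $n$, such an $a<(L-1)/(2n)$, and $\kappa>\kappa_n$.

For large $t$ and every $y\in\mathcal E$, at most one of the points $y+qa$, $0\le q\le2n$, lies in $G_t$. Consequently every point of $\mathcal E^n$ belongs to at least $n+1$ of the $2n+1$ sets

$$U_q=\{x\in\mathcal E^n:\ x_p+qa\notin G_t\ \text{ for }p=1,\ldots,n\}.$$

Let $A_+,A_-$ be closed sets at distance at least $h$, with $h$ small. Take the least $t$ for which $L2^{-t/\kappa}<h$. By (14), the sets $\xi_q(A_+\cap U_q)$ and $\xi_q(A_-\cap U_q)$ are at least $2^{-t}$ apart. Define

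$$\Phi_q(y)=\max\big\{-1,\ 1-2^{t+1}\operatorname{dist}\big(y,\xi_q(A_+\cap U_q)\big)\big\},$$

where the distance to the empty set is infinite. Then $|\Phi_q|\le1$, and $\Phi_q(\xi_q)=\pm1$ on $A_\pm\cap U_q$.

At each point of $A_\pm$, at least $n+1$ of the $2n+1$ terms equal $\pm1$, so (3) holds. The Lipschitz constants are at most $2^{t+1}=O(h^{-\kappa})$. Since $\kappa>\kappa_n$ was arbitrary, the precision exponent is at most $\kappa_n$. Formula (1) follows from Lemma 1. ∎

The same hidden layer also approximates functions from rounded data.

COROLLARY. *Let $\psi$, $\{\lambda_p\}$, $n$, $a$, and $\kappa$ be as in this proof, and let $t$ be sufficiently large. For every continuous $f$ with modulus of continuity $\omega$ there are tables $\phi_q:\mathbb Z\to\mathcal R$ such that*

$$\Big|f(x)-\operatorname*{median}_{0\le q\le2n}\phi_q\big(\lfloor2^t\xi_q(x)\rfloor\big)\Big|\le\omega(L2^{-t/\kappa})\qquad\text{for all }x\in\mathcal E^n.$$

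*Each single table gives the same accuracy outside a set of measure at most $nL4^{-t}$.*

*Proof.* Let $\phi_q(z)$ be the value of $f$ at some point of $U_q$ where $\lfloor2^t\xi_q\rfloor=z$, or zero if there is none. By (14), the $q$th table has the stated accuracy on $U_q$. Every point lies in a majority of the sets $U_q$, and (13) bounds the measure of their complements. ∎

## THE INFORMATION IN A HIDDEN UNIT

From here on, $\psi$ is any continuous function on $\mathcal D$ and $\{\lambda_p\}$ is any real sequence. We show that a variable which can be read from a weighted sum must increase the entropy of that sum, and then that separation forces variables to be readable.

Fix $0<\eta\le1/2$, and let $u=(u_1,u_2,\ldots)$ have independent coordinates, uniform on $[0,\eta)$. The integer $t$ will tend to infinity. For $s\in[0,L-\eta]$, $k\ge1$, and $\beta\ge0$, put

$$Z_k(s)=\Big\lfloor2^t\sum_{p=1}^k\lambda_p\psi(s+u_p)\Big\rfloor,\qquad M=\lceil2^{\beta t}\rceil,\qquad W=\lfloor Mu_k/\eta\rfloor,$$

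and let $Z_0(s)=0$. The variable $W$ is uniform on $M$ values.

We call $s$ **$(k,\beta)$-informative** at the outcome $u$ if the values $i,z$ taken at $u$ by $W,Z_k(s)$ satisfy

$$\mathbf P(W=i\mid Z_k(s)=z)\ge1/t.$$

This is a Borel condition on $(s,u)$. Let $g_{k,\beta}(s)$ be its probability; it depends also on $t$.

LEMMA 6. *For any fixed $\beta_1,\ldots,\beta_N\ge0$,*

$$\sum_{k=1}^N\beta_k\,g_{k,\beta_k}(s)\le1+o(1)\qquad\text{as }t\to\infty, \tag{17}$$

*uniformly in $s$.*

*Proof.* Write $H$ for Shannon entropy and $I$ for mutual information, and suppress $s$. Fix $k$, take $\beta=\beta_k$, and put $g=g_{k,\beta}(s)$.

The variable $Z_{k-1}$ is independent of $u_k$. Given $u_k$ and $Z_k$, it has at most two possible values. Hence $H(Z_k\mid W)\ge H(Z_k\mid u_k)\ge H(Z_{k-1})-1$, and so

$$I(W;Z_k)\le H(Z_k)-H(Z_{k-1})+1.$$

Given $Z_k$ and the fact that $s$ is informative, $W$ has at most $t$ possible values. Conditioning on whether $s$ is informative gives $H(W\mid Z_k)\le1+\log t+(1-g)\log M$. Therefore

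$$I(W;Z_k)\ge g\beta t-1-\log t.$$

Compare the two bounds and sum over $k$. The entropies telescope to $H(Z_N)$, which is at most $t+O(1)$ because $\psi$ is bounded. Division by $t$ gives (17). ∎

LEMMA 7. *Let $\beta>0$, and suppose that the system (2) in $n$ variables has precision exponent less than $1/\beta$. Fix $1\le k\le n$ and $s\in[0,1-\eta]$. With probability tending to 1 as $t\to\infty$, the number of indices $q$ for which $s+b_q$ is $(k,\beta)$-informative is at least 1, and is at least $2(n-k)+1$ if $k\le n-2$.*

*Proof.* Choose $\kappa<1/\beta$ and $K$ as in the definition of the exponent. Suppose that, for infinitely many $t$, the set of informative indices equals a fixed set $Q$ with probability at least $2c>0$. There are finitely many possible sets of indices, so it suffices to prove that any such $Q$ has the asserted size. We consider only these values of $t$.

Put $h=\eta/(tM)$, and note that $h^{-\kappa}2^{-t}\to0$. For $0\le i<M$ let

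$$I_i=[\eta i/M,\ \eta(i+1)/M-h].$$

These intervals are at least $h$ apart, and their union contains $u_k$ with probability $1-1/t$. Let $Y$ be the event that it does so and that the set of informative indices is $Q$. For large $t$ we have $\mathbf P(Y)\ge c$.

We first find a pattern of signs that the units outside $Q$ cannot detect. For $q\notin Q$ write

$$P_q(i,z)=\mathbf P(Y,\ W=i,\ Z_k(s+b_q)=z),\qquad P_q(z)=\mathbf P(Z_k(s+b_q)=z).$$

Since $s+b_q$ is not informative on $Y$, we have $P_q(i,z)\le P_q(z)/t$, and hence $\sum_iP_q(i,z)^2\le P_q(z)^2/t$. For independent uniform signs $\varepsilon_i=\pm1$, the Cauchy–Schwarz inequality bounds the mean of $|\sum_i\varepsilon_iP_q(i,z)|$ by $P_q(z)/\sqrt t$. We may therefore fix signs for which

$$\sum_{q\notin Q}\sum_z\Big|\sum_i\varepsilon_iP_q(i,z)\Big|\le\frac{2n+1}{\sqrt t}. \tag{18}$$

Write $x=(x',x'')\in\mathcal E^k\times\mathcal E^{n-k}$, where $\mathcal E^0$ is a point, and split (2) accordingly as $\xi_q(x)=\xi_q'(x')+\xi_q''(x'')$. Let $B_1,B_{-1}$ be any two disjoint closed subsets of $\mathcal E^{n-k}$, fixed independently of $t$. Define

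$$A_\pm=\bigcup_i\{x\in\mathcal E^n:\ x_k-s\in I_i,\ x''\in B_{\pm\varepsilon_i}\}.$$

For large $t$ these closed sets are at least $h$ apart. Let $\Phi_q$ satisfy (3) with bound $K$ and Lipschitz constant $h^{-\kappa}$, and put

$$\Psi_q(y)=\mathbf E\big[\varepsilon_W\,\Phi_q\big(\xi_q'(s+u_1,\ldots,s+u_k)+y\big)\ \big|\ Y\big].$$

The functions $\Psi_q$ are continuous and bounded by $K$. By (3), the sum $\sum_q\Psi_q(\xi_q'')$ is at least 1 on $B_1$ and at most $-1$ on $B_{-1}$.

For $q\notin Q$, replace $\xi_q'$ in the expectation by $2^{-t}Z_k(s+b_q)$, which differs from it by less than $2^{-t}$. With (18), this gives

$$\|\Psi_q\|_\infty\le h^{-\kappa}2^{-t}+\frac{K(2n+1)}{c\sqrt t}\longrightarrow0.$$

For large $t$, the indices outside $Q$ thus contribute less than $1/2$ in absolute value. Doubling the remaining $\Psi_q$, we see that $\{\xi_q'':q\in Q\}$ separates $B_1$ and $B_{-1}$ with bound $2K$.

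Taking $B_1$ nonempty shows that $Q$ is nonempty. The bound $2K$ does not depend on the two sets. If $n-k\ge2$, the family is therefore basic on $\mathcal E^{n-k}$ by Lemma 1, and Sternfeld's theorem completes the proof. ∎

## PROOF OF THEOREM 1: NECESSITY

Lemma 7 provides an informative point in almost every arithmetic progression. To conclude that nearly all points are informative, we use the theorem of Szemerédi (1975): *given $m\ge2$ and $\alpha>0$, if $R$ is large enough, then every subset of $\{0,\ldots,R-1\}$ with at least $\alpha R$ elements contains an arithmetic progression of $m+1$ distinct terms.* The averaging argument of Varnavides (1959) gives the following well-known form.

LEMMA 8. *Given $m\ge2$ and $\alpha>0$, there is $c>0$ such that, for every Borel set $B\subset\mathcal E$ with $|B|\ge\alpha$, the pairs $(s,a)$ with $a>0$ and $s,s+a,\ldots,s+ma\in B$ form a set of area at least $c$.*

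*Proof.* Take $R$ from Szemerédi's theorem for density $\alpha/4$, and let $(s,a)$ be uniform in $[-1,1]\times(0,1/R)$. Each point $s+ja$, $0\le j<R$, lies in $B$ with probability at least $\alpha/2$. With probability at least $\alpha/4$, therefore, at least $\alpha R/4$ of these points lie in $B$.

It follows that for some fixed integers $j\ge0$ and $d\ge1$, all the points $s+(j+qd)a$, $0\le q\le m$, lie in $B$ with probability at least $\alpha/(4R^2)$. The map $(s,a)\mapsto(s+ja,da)$ does not decrease area, so $c=\alpha/(2R^3)$ will do. ∎

Assume statement (a) of Theorem 1. Fix $N$, numbers $0<\beta_n<1/\kappa_n$ for $n\le N$, and $\eta=\min\{1/2,(L-1)/(2N)\}$.

For a given $n\le N$, let $B_u$ be the set of $s\in[0,\eta]$ that are not $(n,\beta_n)$-informative at $u$. By Lemma 7 with $k=n$, for every $s\in[0,\eta]$ and almost every $a\in(0,\eta)$,

$$\mathbf P(s,s+a,\ldots,s+2na\in B_u)\longrightarrow0.$$

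By Fubini's theorem and bounded convergence, the expected area of the set of pairs $(s,a)$, $a>0$, whose progression lies in $B_u$ tends to zero. Lemma 8, rescaled to $[0,\eta]$, shows that $|B_u|\to0$ in probability. Hence

$$\frac1\eta\int_0^\eta g_{n,\beta_n}(s)\,ds\longrightarrow1.$$

Averaging (17) over $[0,\eta]$ now gives $\beta_1+\cdots+\beta_N\le1$. Letting $\beta_n\to1/\kappa_n$, and then $N\to\infty$, proves (4). ∎

## PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Fix $0<\eta\le1/2$. For each $n\ge3$ with $\kappa_n$ finite, choose $0<\beta_n<1/\kappa_n$ and put $k(n)=\lfloor n/2\rfloor$. Then $k(n)\le n-2$ and $2(n-k(n))+1\ge n+1$. If $b_q$ are the shifts chosen for $n$, Lemma 7 gives

$$\liminf_{t\to\infty}\sum_{q=0}^{2n}g_{k(n),\beta_n}(s+b_q)\ge n+1\qquad\text{for }0\le s\le1-\eta.$$

Integrate in $s$ and apply Fatou's lemma. Each of the $2n+1$ resulting integrals is at most the integral over $[0,L-\eta]$, so

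$$\liminf_{t\to\infty}\int_0^{L-\eta}g_{k(n),\beta_n}(s)\,ds\ge\frac{1-\eta}2.$$

Take any finite set of these $n$, all of the same parity. The numbers $k(n)$ are then distinct, so Lemma 6 applies, with $\beta=0$ at the unused indices. Integrating (17) over $[0,L-\eta]$ shows that the sum of $\beta_n$ over this set is at most $2L/(1-\eta)$. Add the bounds for the two parities, and let $\beta_n\to1/\kappa_n$ and $\eta\to0$. ∎

*Proof of Theorem 3.* Let $P$ be the set of points at which $\psi$ has a finite nonzero derivative. Suppose that (2) is basic for some $n\ge4$, so that in particular $\lambda_1\ne0$. We claim that

$$\sum_{q=0}^{2n}|P\cap[b_q,b_q+1]|\le4. \tag{19}$$

Otherwise there are a set $Y\subset\mathcal E$ of positive measure and five indices $q$ with $Y+b_q\subset P$. Let $v$ be uniform on $Y$. The set $P$ is a countable union of sets on each of which $\psi$ is injective with a Lipschitz inverse. The preimage in $P$ of a null set is thus null. For each of the five indices, the random variable $\lambda_1\psi(v+b_q)$ therefore has a density $\varphi_q$.

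Let $K$ be the bound of Lemma 1. Given disjoint closed sets $B_\pm\subset\mathcal E^{n-2}$ and $0<h<1$, choose $\Phi_q$ bounded by $K$ that separate

$$A_\pm=(\mathcal E\times\{0\}\times B_\pm)\cup(\mathcal E\times\{h\}\times B_\mp).$$

Put

$$\Psi_q(y)=\tfrac12\mathbf E\Big[\Phi_q\big(\lambda_1\psi(v+b_q)+\lambda_2\psi(b_q)+y\big)-\Phi_q\big(\lambda_1\psi(v+b_q)+\lambda_2\psi(h+b_q)+y\big)\Big].$$

These functions are continuous and bounded by $K$. With $\xi_q''=\sum_{p=3}^n\lambda_p\psi(x_p+b_q)$, the sum $\sum\Psi_q(\xi_q'')$ is at least 1 on $B_+$ and at most $-1$ on $B_-$.

For each of the five indices, $\|\Psi_q\|_\infty$ is at most $K/2$ times the $L^1$ distance between $\varphi_q$ and its translate by $\lambda_2[\psi(h+b_q)-\psi(b_q)]$. This tends to zero with $h$. The other $2n-4$ functions $\xi_q''$ therefore separate $B_+$ and $B_-$ with bound $2K$. By Lemma 1 they are basic on $\mathcal E^{n-2}$, whereas Sternfeld's theorem requires $2n-3$ functions. This proves (19).

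Now let $F$ be the closure of the set of $b\in[0,L-1]$ for which $\psi$ is nonconstant on $[b+1/3,b+2/3]$. This set depends only on $\psi$. The system (2) remains basic on $[1/3,2/3]^n$, so by Sternfeld's theorem none of its members is constant there. Thus every $b_q$ lies in $F$.

For $b\in F$, the function $\psi$ is nonconstant on $[b,b+1]$, and absolute continuity gives $|P\cap[b,b+1]|>0$. This measure is continuous in $b$, so it has a minimum $c>0$ on the compact set $F$. By (19), $(2n+1)c\le4$. Since $c$ depends only on $\psi$, the integer $n$ is bounded. ∎

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\mathcal R$ | real line |
| $\mathcal E^n$ | cube $[0,1]^n$ |
| $\mathcal D$ | domain $[0,L]$ of $\psi$ |
| $\xi_q$ | hidden unit (2) |
| $\kappa_n$ | precision exponent in dimension $n$, or a bound for it |
| $O_N$ | ring generated by the first $N$ weights of the construction |
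| $\rho_j$ | scale of the $j$th slot |
| $G_t$ | set of gaps at precision $2^{-t}$ |
| $g_{k,\beta}(s)$ | probability that $s$ is $(k,\beta)$-informative |
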